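# Minimax Regret of Learning-Based MPC Against a Finite-Horizon Oracle: The Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Dogan, Shen and Aswani evaluate a learning controller by its $N$-step dynamic regret, the reward it loses over $T$ steps to a model predictive control (MPC) oracle with horizon $N$. They bound this regret by $O(\sqrt T(\log T)^3)$. Because the oracle is suboptimal, the usual lower bounds do not show how far this can be improved. We determine the order of the minimax expected $N$-step regret for known linear dynamics, a strictly concave quadratic reward with unknown affine part, and Gaussian noise of variance $\sigma^2$. We assume a small parameter ball, a stable oracle, inactive constraints and known $T$. Exactly four behaviors occur: order $-T$, bounded, order $\log T$ and order $\sqrt T$. In nondegenerate bounded cases started at rest, we find the limiting regret as $T\to\infty$ and then the ball shrinks. In one inventory model the minimax regret is $\sigma^2\min\{N\log2,\frac12\log T\}$, up to a factor that tends to one as this quantity grows and the ball shrinks. If the reward may depend nonlinearly on the parameter, every exponent in $(0,1/2)$ occurs.

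## 1. Introduction

Lower bounds in bandits and adaptive control usually compare a learner with the optimal policy [2–7]. For learning-based MPC, another natural benchmark is the MPC that would be used if the parameters were known. Dogan, Shen and Aswani [1] formalized this comparison as the $N$-step dynamic regret and gave a high-probability bound of $O(\sqrt T(\log T)^3)$ for an $\epsilon$-greedy policy. Their oracle can settle at the wrong equilibrium. A learner can then set the oracle's loss against its own cost of learning.

We measure this effect for linear-quadratic problems with an unknown affine reward term, under the local assumptions of Sect. 3. There are three contributions. First, the minimax regret has one of four orders, separated by explicit algebraic conditions (Theorem 1). Second, we evaluate it in nondegenerate bounded cases started at rest (Theorem 2), and show by example that it can grow linearly in $N$ while staying bounded in $T$ (Theorem 3). Third, the gap between $\log T$ and $\sqrt T$ fills up when the parameter enters nonlinearly (Theorem 4).

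### 1.1. Partially-Unknown Quadratic Cost Function

An unknown price or setpoint changes only the affine part of a quadratic cost. The energy weight and comfort preference in the air-conditioning model of [1] are of this kind. We study a time-invariant, strictly concave reward with this structure.

Inventory control, the other application in [1], shows that small modeling choices matter. In the model of Sect. 7, an unknown value attached to the stock before ordering gives regret of order $\log T$. The same value attached to the stock after ordering gives bounded regret.

### 1.2. Exploration/Exploitation with a Suboptimal Benchmark

Against the optimal policy, $\sqrt T$ regret arises when optimal actions conceal a parameter direction that affects those actions. This is known in pricing [2], quadratic bandits [3] and adaptive linear-quadratic regulation [4, 5]. The closest result is that of Liu [6], who separates bounded, logarithmic and square-root local minimax regret for unknown dynamics by a controller identifiability condition; see also [7]. When our oracle's equilibrium is optimal for every parameter, Theorem 1 is an analogue of that result for unknown rewards. Otherwise the criterion changes. Identifiability is no longer necessary for logarithmic regret, and regret can be bounded although the optimal input depends on the parameter.

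Shi, Tsiamis and De Schutter [8] give upper bounds for adaptive receding-horizon control against the optimal controller. Satisficing bandits [9] allow bounded regret against a known threshold, whereas our threshold depends on the unknown parameter. Penalized benchmarks appear in online learning [10], as do the shrunken averages that we use [11]. Logarithmic cumulative estimation costs are classical [12].

### 1.3. Outline

Sect. 2 collects standard inequalities and Sect. 3 states the model. Sect. 4 reduces the regret to a difference of two quadratic losses. Sect. 5 develops the lower-bound tools, and Sect. 6 gives the policies and the general theorems. Sect. 7 works out examples.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and operator norms. The letter $C$ denotes constants that may depend on the system, $\sigma$, $N$ and vectors fixed in the argument. They do not otherwise depend on $T$, the parameter, its radius $\delta$, or the policy. Constants hidden in $\asymp$, $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$ and on a fixed prior.

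Suppose a causal policy observes $m_t+\xi_t$, where $m_t$ is determined by the past and the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$. For two models of the means, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac1{2\sigma^2}\,\mathbb E\sum_t(m_t-m_t')^2.\tag{1}$$
We have $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$ [13, Lemma 2.4]. By Cauchy–Schwarz, every bounded $Y$ therefore satisfies
$$|\mathbb EY-\mathbb E'Y|^2\le2(\mathbb EY^2+\mathbb E'Y^2)\,\mathrm{KL}(\mathbb P\|\mathbb P').\tag{2}$$

A *prior* is a density $\chi^2$ on $\mathbb R$ with $\chi$ smooth and compactly supported. Its information is $I=4\int(\chi')^2$. By cutting off a Gaussian, the product of $I$ and the second moment can be made arbitrarily close to $1$. Suppose $s$ is drawn from a prior and each $m_i$ is affine in $s$ with bounded coefficients. The van Trees inequality [14] states that any estimator based on the first $t$ observations satisfies
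$$\mathbb E(\hat s-s)^2\ge\frac{\sigma^2}{\sigma^2I+\mathbb E\sum_{i<t}(\partial_sm_i)^2}.\tag{3}$$

## 3. Problem Formulation

The system is $x_{t+1}=Ax_t+Bu_t$ for $t=0,\dots,T-1$, with $(A,B)$ stabilizable. States and inputs lie in compact polytopes $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^q$. Write $z=(x,u)$ and $x^+=Ax+Bu$, and call $z$ a *steady state* if $x^+=x$.

The controller observes the state and the reward $r_t=h(z_t,\theta)+\xi_t$, with noise as in Sect. 2 and $\sigma>0$. Here
$$h(z,\theta)=-\tfrac12z^\top Hz+\ell^\top z+\theta^\top(f+Fz),\qquad H\succ0,\quad\theta\in\mathbb R^p,\quad|\theta|\le\delta.\tag{4}$$
We place the origin at the best steady state for $\theta=0$, so $\ell^\top z=0$ on steady states. The system is *at rest* if $\ell=0$ and $x_0=0$.

A policy is any causal, possibly randomized rule that respects the constraints. It knows everything except $\theta$, including $T$.

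### 3.1. Oracle MPC Formulation

We use the oracle of [1], with zero disturbance set. It knows $\theta$ and maximizes $\sum_{k=0}^Nh(z_{t+k|t},\theta)$ subject to the dynamics, the constraints, and membership of the next state in an invariant set $\Omega$. It applies the first input and replans. Without the inequality constraints this input has the form $K_Nx+G_N\theta+k_N$, and $k_N=0$ when $\ell=0$.

### 3.2. Normal Form of the Reward

The following completion of squares is a form of the cost rotation used in economic MPC [16].

**Lemma 1.** *There are matrices $K,P,M,\Gamma$ and $S\succ0$, and a vector $\lambda$, such that $A+BK$ is Schur stable and the following holds. Put*
$$v=S^{1/2}(u-Kx),\qquad W_\theta(x)=-\tfrac12x^\top Px+(\lambda+\Gamma\theta)^\top x,\qquad\rho(\theta)=f^\top\theta+\tfrac12|M\theta|^2.$$
*Then $Fz=M^\top v+\Gamma^\top(x-x^+)$ and*
$$h(z,\theta)=\rho(\theta)-\tfrac12|v-M\theta|^2+W_\theta(x)-W_\theta(x^+).\tag{5}$$
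*Each $v\in\mathbb R^q$ corresponds to exactly one steady state, and $\lambda=0$ if $\ell=0$.*

*Proof.* The stabilizing solution $P$ of the Riccati equation [15] gives $K$ and $S$ with $z^\top Hz=|v|^2+x^\top Px-(x^+)^\top Px^+$. Since
$$x-x^+=(I-A-BK)x-BS^{-1/2}v,$$
the map $z\mapsto(v,x-x^+)$ is a linear bijection. Expressing $Fz$ in these coordinates defines $M$ and $\Gamma$. Because $\ell^\top z$ vanishes on steady states, it equals $\lambda^\top(x-x^+)$ for a unique $\lambda$. Substitution in (4) gives (5). ∎

We describe policies through $v_t$. The learner can compute
$$y_t:=r_t-h(z_t,0)=f^\top\theta+v_t^\top M\theta+(\Gamma\theta)^\top(x_t-x_{t+1})+\xi_t.\tag{6}$$
For a steady state $z^\circ=(x^\circ,u^\circ)$ with coordinate $v^\circ$, stability of $A+BK$ gives
$$\sum_{i<t}|z_i-z^\circ|^2\le C\Big(|x_0-x^\circ|^2+\sum_{i<t}|v_i-v^\circ|^2\Big),\qquad|x_t|\le C\big(|x_0|+\max_{i<t}|v_i|\big).\tag{7}$$

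### 3.3. Technical Assumptions

Two assumptions are in force through Sect. 6.

**Assumption 1.** For some $\bar v>0$, every trajectory from $x_0$ with all $|v_t|\le\bar v$ satisfies the constraints.

This holds if the origin is interior to $\mathcal X\times\mathcal U$ and $x_0$ is near it. We always take $\delta$ small enough that $|M|\delta\le\bar v$.

**Assumption 2.** The matrix $A+BK_N$ is Schur stable. For all sufficiently small $|\theta|$, the oracle's inequality constraints are inactive along its trajectory from $x_0$.

This plays the role of the stability condition in [1, Assumption 7].

**Remark 1.** We do not impose the observability condition of [1, Assumption 5], which bounds $|\theta-\theta'|$ by a multiple of the trajectory divergence. By (1) that divergence is quadratic in $\theta-\theta'$ for a given input sequence, so the condition fails for nearby parameters in (4). Our lower bounds concern the regret notion of [1] without that hypothesis.

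## 4. The Minimax N-Step Dynamic Regret

Let $z_t^O$ be the oracle's trajectory and $z_t$ that of a policy $\pi$, both started at $x_0$. Define
$$R(\theta)=\sum_{t<T}h(z_t^O,\theta)-\mathbb E_\theta\sum_{t<T}h(z_t,\theta),\qquad\mathfrak R_{N,T}=\inf_\pi\sup_{|\theta|\le\delta}R(\theta).$$

By Assumption 2, the oracle's coordinate $v_t^O$ converges geometrically to an affine function of $\theta$. Define a matrix $D$ and a vector $d$, both depending on $N$, by
$$\lim_{t\to\infty}v_t^O=M\theta+D\theta+d.$$
Thus $D\theta+d$ is the oracle's steady-state error, and $d=0$ at rest. The learner's cumulative squared error is
$$L_t(\theta)=\mathbb E_\theta\sum_{i<t}|v_i-M\theta|^2.$$

**Lemma 2.** *Every policy satisfies*
$$\big|\,2R(\theta)-L_T(\theta)+T|D\theta+d|^2\,\big|\le C.\tag{8}$$
*At rest, it also satisfies, for each $T'\le T$,*
$$2R(\theta)\le L_T(\theta)-T|D\theta|^2+C\big(\mathbb E_\theta|x_T|^2+|\theta|^2\big),\tag{9}$$
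$$2R(\theta)\ge L_{T'}(\theta)-T|D\theta|^2-C\big(\mathbb E_\theta|x_{T'}|^2+(1+T-T')|\theta|^2\big).\tag{10}$$

*Proof.* Sum (5) along both trajectories. The terms $W_\theta$ telescope and are bounded. By geometric convergence, $\sum_{t<T}|v_t^O-M\theta|^2$ is within $C$ of $T|D\theta+d|^2$. This proves (8).

At rest the oracle's trajectory is linear in $\theta$, so its total reward is within $C|\theta|^2$ of $T\rho(\theta)-\frac T2|D\theta|^2$. Also $W_\theta(x_0)=0$ and $|W_\theta(x)|\le C(|x|^2+|\theta|^2)$, which gives (9). For (10), apply (5) to the learner only before time $T'$. Afterwards use $h(z,\theta)\le\rho(\theta)+C|\theta|^2$, which follows from $H\succ0$ and $\ell=0$. ∎

When $d=0$, the oracle's equilibrium is optimal exactly on $\ker D$. Put
$$Q(w)=|Mw|^2-|Dw|^2,\qquad g(\theta)=f+M^\top M\theta.$$
By Lemma 1, $g(\theta)$ is the value of $f+Fz$ at the optimal steady state for $\theta$.

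**Definition 1.** For $d=0$, a point $\theta\in\ker D$ is *hard* if some $w$ has $g(\theta)^\top w=0$ and $Q(w)>0$. Let $\mathcal H$ be the closure of the set of hard points.

Such a direction $w$ is invisible at the optimal steady state. Ignoring it costs the learner more than the finite horizon costs the oracle.

## 5. Limits of Parameter Estimation

The first lemma says that learning an invisible perturbation smaller than a multiple of $T^{-1/4}$ does not pay for itself. No-learning thresholds in continuous-time adaptive control are studied in [17].

**Lemma 3.** *Let $s>0$, and let $X\ge0$ and $Y$ be bounded random variables with $Y^2\le C_0TX$. Suppose $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C_0s^2(1+\mathbb E_+X)$ and $s^2\le1/(3C_0\sqrt T)$. Then*
$$\mathbb E_+[X-2sY]+\mathbb E_-[X+2sY]\ge-1.$$

*Proof.* Put $\bar X=\mathbb E_+X+\mathbb E_-X$. By (2),
$$2s|\mathbb E_+Y-\mathbb E_-Y|\le2\sqrt2\,C_0s^2\sqrt T\,(1+\bar X)\le1+\bar X.\qquad∎$$

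The second lemma treats a visible direction and accounts for the information that exploration can buy.

**Lemma 4.** *Fix $w$ with $f^\top w=1$ and $a=|Mw|^2>0$. Let $\theta=sw$, where $s$ has a prior supported in $|s|\le\delta/|w|$, with second moment $\nu$ and information $I$. Let $\bar L_t$ be the prior average of $L_t$. For every policy, $t\le T$ and $\varepsilon\in(0,1]$,*
$$\bar L_t\ge\frac{a\sigma^2}{\beta}\log\Big(1+\frac{\beta t}{\sigma^2I+C(1+\bar L_T)/\varepsilon}\Big),\qquad\beta=1+\varepsilon+\frac{C\nu}{\varepsilon}.\tag{11}$$
*The constant does not depend on $N$ or the prior.*

*Proof.* The estimator $\hat s_k=(Mw)^\top v_k/a$ satisfies $|v_k-M\theta|^2\ge a(\hat s_k-s)^2$. The derivative of the $i$th mean reward in $s$ is $1+w^\top Fz_i$. Since $\mathbb E\sum_{i<k}|v_i|^2\le2\bar L_T+2ka\nu$, inequality (7) gives
$$\mathbb E\sum_{i<k}(1+w^\top Fz_i)^2\le(1+\varepsilon)k+\frac C\varepsilon(1+\bar L_T+k\nu).$$
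Apply (3) to each $\hat s_k$, sum over $k<t$, and bound the sum below by an integral. ∎

## 6. Proposed Approach

Our main policy estimates a single scalar, whatever the dimension of $\theta$. Fix $w$ with $f^\top w=1$ and $a=|Mw|^2>0$. The policy acts as though $\theta$ were a multiple of $w$ and shrinks its estimate toward zero. We will choose $w$ and the shrinkage so that the oracle's loss covers both resulting biases.

> **Algorithm 1 (Shrinkage along one direction).** Choose $J\ge1$. At each time $t$:
>
> 1. Compute $\tilde\tau_t=\sum_{i<t}y_i\big/\big(J+t+a\sum_{i<t}\tau_i\big)$.
> 2. Let $\tau_t$ be the projection of $\tilde\tau_t$ onto $\{\tau:|\tau|\le|M|\delta/\sqrt a\}$.
> 3. Apply $v_t=\tau_tMw$.

For small $\delta$ the denominator is at least $(J+t)/2$. The constraints hold by Assumption 1.

**Remark 2.** By (5), step 3 applies the first input of an unconstrained $N$-step MPC with parameter $\tau_tw$ and terminal reward $W_{\tau_tw}$. With that terminal reward, the learner needs no longer horizon than the oracle.

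### 6.1. Loss of the Shrinkage Policy

Given $w$ with $f^\top w=1$, we write
$$\alpha=f^\top\theta,\qquad\theta_\perp=\theta-\alpha w\in f^\perp,\qquad\gamma=(Mw)^\top M\theta_\perp.$$

**Lemma 5.** *Let $\omega_t=J/(J+t)$. For small $\delta$, Algorithm 1 satisfies*
$$L_T(\theta)\le(a+C\delta)\sum_{t<T}\Big(\alpha^2\omega_t^2+\frac{\sigma^2t}{(J+t)^2}\Big)+2\alpha\gamma\sum_{t<T}\omega_t+T|M\theta_\perp|^2+C\delta(T\gamma^2+1).\tag{12}$$
*Neither $C$ nor the required smallness of $\delta$ depends on $J$ or $N$.*

*Proof.* For a scalar $\tau$,
$$|\tau Mw-M\theta|^2=a(\tau-\alpha)^2-2\gamma(\tau-\alpha)+|M\theta_\perp|^2.$$
The minimizer $(Mw)^\top M\theta/a$ lies in the projection interval. Hence the loss at $\tau_t$ is at most the loss at $\tilde\tau_t$.

Put $U_t=\sum_{i<t}\tau_i$ and $e_t=(\sum_{i<t}\xi_i-J\alpha)/(J+t)$. Summing (6) gives $\tilde\tau_t-\alpha=e_t+\zeta_t$, where
$$\zeta_t=\frac{(\gamma-ae_t)U_t+(\Gamma\theta)^\top(x_0-x_t)}{J+t+aU_t}.$$
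Since $|U_t|\le C\delta t$, we have $|\zeta_t|\le C\delta\big(|e_t|+|\gamma|+(J+t)^{-1}\big)$. Therefore
$$|v_t-M\theta|^2\le ae_t^2-2\gamma e_t+|M\theta_\perp|^2+C\delta\big(e_t^2+\gamma^2+(J+t)^{-2}\big).$$
Now use $\mathbb Ee_t=-\alpha\omega_t$ and $\mathbb Ee_t^2=\alpha^2\omega_t^2+\sigma^2t/(J+t)^2$, and sum over $t$. ∎

### 6.2. Regret Analysis

We first determine the order of the minimax regret. The four cases are exhaustive.

**Theorem 1.** *Consider model (4) under Assumptions 1 and 2. Fix $N$ and a sufficiently small $\delta>0$. As $T\to\infty$:*

*(a) If $d\ne0$, then $-\mathfrak R_{N,T}\asymp T$.*

*(b) If $d=0$ and $0\in\mathcal H$, then $\mathfrak R_{N,T}\asymp\sqrt T$.*

*(c) If $d=0$, $0\notin\mathcal H$ and $\ker D\not\subseteq\ker M$, then $\mathfrak R_{N,T}\asymp\log T$. More precisely, some $w\in\ker D$ has $f^\top w=1$ and $a=|Mw|^2>0$, and*
$$\frac{a\sigma^2}2\le\liminf_T\frac{\mathfrak R_{N,T}}{\log T}\le\limsup_T\frac{\mathfrak R_{N,T}}{\log T}\le\frac{a\sigma^2}2+C\delta.$$

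*(d) If $d=0$, $0\notin\mathcal H$ and $\ker D\subseteq\ker M$, then $|\mathfrak R_{N,T}|=O(1)$.*

*Proof.* **A common upper bound.** Let $k=\lceil\sqrt T\rceil$. Apply $v=0$ for $k$ steps, and then $\bar v$ times each coordinate vector for $k$ steps each. By (6), the average of $y_t$ over a block with input $v$ is $f^\top\theta+v^\top M\theta$, up to bias $C/k$ and noise of variance $\sigma^2/k$. Differences of these averages estimate $M\theta$ with mean squared error at most $C/k$. Project the estimate onto the ball of radius $\bar v$, which contains $M\theta$, and apply it thereafter. This gives $L_T(\theta)\le C\sqrt T$ for all $|\theta|\le\delta$.

**(a)** For small $\delta$ we have $|d|/2\le|D\theta+d|\le2|d|$. The claim follows from (8), the common upper bound and $L_T\ge0$.

**(b)** The common bound and (8) give the upper bound. For the lower bound, choose a hard point $\theta^\circ$ with $|\theta^\circ|<\delta$ and its direction $w$. Let $\mathbb P_\pm$ be the laws under $\theta^\pm=\theta^\circ\pm sw$, and put
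$$X=\sum_{t<T}|v_t-M\theta^\circ|^2,\qquad Y=\sum_{t<T}(v_t-M\theta^\circ)^\top Mw.$$
Then $Y^2\le T|Mw|^2X$.

Let $z^\circ$ be the steady state with coordinate $M\theta^\circ$. Since $w^\top(f+Fz^\circ)=w^\top g(\theta^\circ)=0$, the two mean rewards differ by $2s\,w^\top F(z_t-z^\circ)$. By (1) and (7), Lemma 3 applies with a fixed $C_0$ and $s^2=1/(3C_0\sqrt T)$. For large $T$ both parameters lie in the ball, and (8) gives
$$2R(\theta^+)+2R(\theta^-)\ge\mathbb E_+[X-2sY]+\mathbb E_-[X+2sY]+2Ts^2Q(w)-C\ge\frac{2Q(w)}{3C_0}\sqrt T-C.$$

**(c)** Take $w\in\ker D$ with $Mw\ne0$. Then $Q(w)>0$. Since $0$ is not hard, $f^\top w\ne0$, and we normalize $f^\top w=1$.

For the lower bound, fix $\varepsilon$ and a prior supported in $|s|\le\min\{\varepsilon,\delta/|w|\}$. Then $\beta\le1+C\varepsilon$ in (11). Either $\bar L_T\ge a\sigma^2\log T$, or the denominator inside the logarithm in (11) is $O(\log T)$. In both cases
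$$\bar L_T\ge(1-o(1))\frac{a\sigma^2}{1+C\varepsilon}\log T,$$
uniformly over policies. Apply (8) with $D\theta=0$ and let $\varepsilon\to0$.

For the upper bound, fix $\eta\in(0,1/a)$ such that $-\eta w$ is not hard. With $c=\eta\gamma/(1-\eta a)$, the vector $\theta_\perp+cw$ is orthogonal to $g(-\eta w)$. Hence
$$0\ge Q(\theta_\perp+cw)=Q(\theta_\perp)+2c\gamma+ac^2\ge Q(\theta_\perp)+2\eta\gamma^2.$$
As $D\theta=D\theta_\perp$, this says $|M\theta_\perp|^2\le|D\theta|^2-2\eta\gamma^2$. Use Algorithm 1 with $J=1$. When $C\delta\le\eta$, inequality (12) yields
$$L_T(\theta)-T|D\theta|^2\le(a+C\delta)\sigma^2\log T+C+2|\alpha\gamma|(1+\log T)-\eta T\gamma^2.$$
The last two terms total at most $\alpha^2(1+\log T)^2/(\eta T)\le C$. Now apply (8).

**(d)** Taking $\theta=0$ in (8) gives $\mathfrak R_{N,T}\ge-C$. If $Q\le0$ everywhere, the policy $v_t=0$ has $L_T(\theta)\le T|D\theta|^2$ and we are done.

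Otherwise $f\ne0$, because $Q\le0$ on $f^\perp$. Choose $w$ minimizing $b=|Dw|^2$ subject to $f^\top w=1$. If $b=0$, then $Mw=0$ and $Q(\theta)=Q(\theta_\perp)\le0$ for all $\theta$, which we have excluded. So $b>0$. Minimality makes $Dw$ orthogonal to $D\theta_\perp$, and thus
$$|M\theta-\alpha Mw|^2=|M\theta_\perp|^2\le|D\theta_\perp|^2=|D\theta|^2-b\alpha^2.\tag{13}$$

Choose $\eta\in(0,1/2)$ with $\frac\eta{1-\eta}|Mw|^2\le b$. Apply $v=0$ for $k=\lfloor\eta T\rfloor$ steps and let $\hat\alpha$ be the average of the $y_t$. As an estimate of $\alpha$, its bias and variance are both at most $C/T$. Afterwards apply the projection of $\frac T{T-k}\hat\alpha Mw$ onto the ball of radius $\bar v$. Projection cannot increase the loss, so
$$\begin{aligned}L_T(\theta)&\le T|M\theta|^2-2T(\mathbb E\hat\alpha)(Mw)^\top M\theta+\frac{T^2}{T-k}|Mw|^2\,\mathbb E\hat\alpha^2\\&\le T\Big(|M\theta-\alpha Mw|^2+\frac\eta{1-\eta}\alpha^2|Mw|^2\Big)+C.\end{aligned}$$
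By (13) this is at most $T|D\theta|^2+C$, and (8) completes the proof. ∎

We next evaluate the bounded regret. For $a\ge b>0$ let $\psi(a,b)=a\log(a/b)-a+b$. Define
$$\Psi=\sup\big\{\psi(|Mw|^2,|Dw|^2):\ f^\top w=1,\ Q(w)>0\big\},$$
with $\Psi=0$ if the set is empty.

**Theorem 2.** *Consider model (4) at rest, under Assumptions 1 and 2. Suppose that $\ker D\subseteq\ker M$ and that $Q(w)<0$ for every nonzero $w\in f^\perp$. Then $\Psi$ is well defined and finite. For all sufficiently small $\delta>0$,*
$$\frac{\sigma^2}2\Psi\le\liminf_{T\to\infty}\mathfrak R_{N,T}\le\limsup_{T\to\infty}\mathfrak R_{N,T}\le\frac{\sigma^2}2\Psi+C\sqrt\delta.$$

*Proof.* Suppose first that $Q\le0$ everywhere, so $\Psi=0$. At $\theta=0$ the oracle earns zero and no mean reward is positive, so $\mathfrak R_{N,T}\ge0$. By (9), the policy $v_t=0$ has regret at most $C\delta^2$.

Now suppose that $Q$ takes a positive value. Then $D$ is injective. Indeed, a nonzero $w\in\ker D$ has $Mw=0$ and $Q(w)=0$, hence $f^\top w\ne0$. This would give $Q(\theta)=Q(\theta_\perp)\le0$ for all $\theta$.

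The set $\{w:f^\top w=1,\ Q(w)\ge0\}$ is compact, since $Q$ is negative definite on $f^\perp$. So $\Psi$ is attained at some $w$ with $a=|Mw|^2>b=|Dw|^2>0$.

**Lower bound.** Fix $\varepsilon\in(0,1]$ and put $V=\sigma^2(a-b)/b$. By rescaling a fixed prior, take $\theta=sw$ with $\nu=V/T$ and $I\le(1+\varepsilon)T/V$. Its support lies in the parameter ball for large $T$. Expectations below include this prior.

We need only consider policies with $\sup_\theta R(\theta)\le\sigma^2\Psi$. For these, (8) gives $\bar L_T\le C$, and (7) then gives $\sum_{t<T}\mathbb E|x_t|^2\le C$. Hence some deterministic $T'\in[T-\sqrt T,T)$ has $\mathbb E|x_{T'}|^2\le C/\sqrt T$. By (10) and (11),
$$2\,\mathbb ER(\theta)\ge\bar L_{T'}-bV-o(1)\ge\frac{a\sigma^2}{1+\varepsilon}\log\frac ab-\sigma^2(a-b)-o(1),$$
uniformly over these policies. Let $T\to\infty$ and then $\varepsilon\to0$.

**Upper bound.** Put $j_*=b/(a-b)$ and $\phi(j)=j\log(1+1/j)$. We have $\partial_a\psi=\log(a/b)$ and $\partial_b\psi=1-a/b$. The first-order condition at the maximizer $w$ is therefore
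$$(Dw)^\top D\theta_\perp=\phi(j_*)\gamma\qquad\text{for all }\theta_\perp\in f^\perp.$$
Consequently
$$|D\theta|^2=b\alpha^2+2\phi(j_*)\alpha\gamma+|D\theta_\perp|^2.\tag{14}$$

Run Algorithm 1 with $J=jT$, where $j=j_*-\sqrt\delta$. Comparison with integrals shows that $\sum\omega_t^2$ is within $1$ of $Tj/(1+j)$ and that $\sum\omega_t$ is within $1$ of $T\phi(j)$. It also gives
$$\sum_{t<T}\frac t{(J+t)^2}\longrightarrow\log(1+1/j)-\frac1{1+j}.$$
At $j=j_*$ this limit equals $\Psi/a$. So (12) and (14) give, uniformly in $\theta$,
$$L_T(\theta)-T|D\theta|^2\le\sigma^2\Psi+C\sqrt\delta+o(1)+TE(\theta),$$
where
$$E(\theta)=\Big(\frac{(a+C\delta)j}{1+j}-b\Big)\alpha^2+2\big(\phi(j)-\phi(j_*)\big)\alpha\gamma+Q(\theta_\perp)+C\delta\gamma^2.$$

We have $aj_*/(1+j_*)=b$ and $|\gamma|\le C|\theta_\perp|$, and $Q$ is negative definite on $f^\perp$. Hence, for some $\eta>0$ and all small $\delta$,
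$$E(\theta)\le-\eta\sqrt\delta\,\alpha^2+C\sqrt\delta\,|\alpha||\theta_\perp|-\eta|\theta_\perp|^2.$$
This is nonpositive once $C^2\delta\le4\eta^2\sqrt\delta$. Finally $|x_T|\le C\delta$ by (7), and (9) gives the claim. ∎

## 7. Worked Examples

Let $x_t$ be a stock level relative to a nominal level, and let $u_t$ be the order net of a known demand. Take $x_{t+1}=x_t+u_t$, $x_0=0$, $\mathcal X=\mathcal U=\Omega=[-1,1]$, a scalar $\theta$, and
$$h(x,u,\theta)=-\tfrac12x^2-u^2+\theta(f+x)+\varphi(\theta)u.\tag{15}$$
Direct expansion verifies (5) with $v=x+2u$, $M=1$ and $W_\theta(x)=-x^2+(2\theta-\varphi(\theta))x$. Since $x^+=(x+v)/2$, Assumption 1 holds with $\bar v=1$. For $N\ge1$ put
$$\Delta_N=\frac{3\cdot2^{N-1}}{4^N-1}\in[2^{-N},2^{1-N}].$$

**Lemma 6.** *If $|\theta|$ and $|\varphi(\theta)|$ are below an absolute constant, the oracle's constraints are inactive. Its closed loop contracts to $x=v=\theta+\Delta_N\varphi(\theta)$ with factor $(4^N+2)/(2\cdot4^N+1)\le2/3$.*

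*Proof.* Let $\tilde x_k$ be the $k$th planned state minus $\theta$. The unconstrained optimality conditions are $2u_N=\varphi$ and $2(u_k-u_{k-1})=\tilde x_k$ for $1\le k\le N$. With $u_k=\tilde x_{k+1}-\tilde x_k$, they give
$$\tilde x_k=a_+2^k+(\tilde x_0-a_+)2^{-k},\qquad a_+=\frac{2^N\varphi+\tilde x_0}{2\cdot4^N+1}.$$
Thus $\tilde x_1=\frac12\tilde x_0+\frac32a_+$, which has the stated factor and fixed point. Along the closed loop, all planned states and inputs are bounded by an absolute multiple of $|\theta|+|\varphi|$. ∎

These oracles meet the contraction requirement of [1] for every $N\ge1$. A small nonzero constant $\varphi$ gives $d=\Delta_N\varphi\ne0$, which is case (a) of Theorem 1. The other three cases appear next.

### 7.1. Dependence on the Prediction Horizon

**Theorem 3.** *Consider (15) with $\varphi(\theta)=c\theta$, $N\ge1$ and sufficiently small $\delta>0$.*

*(a) Let $f=0$ and fix $N$. Then $\mathfrak R_{N,T}$ is bounded if $|c|\Delta_N\ge1$, and $\mathfrak R_{N,T}\asymp\sqrt T$ otherwise.*

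*(b) Let $f=1$ and $c=0$. Then $\mathfrak R_{N,T}\asymp\log T$ for each $N$.*

*(c) Let $f=c=1$. Theorem 2 applies with $\Psi=\log\Delta_N^{-2}-1+\Delta_N^2$. Moreover, with $m=\min\{N\log4,\log T\}$,*
$$(1-o(1))\frac{\sigma^2}2m\le\mathfrak R_{N,T}\le(1+C\delta)\frac{\sigma^2}2m+C.\tag{16}$$
*In (16), $C$ and the allowed $\delta$ are independent of $N$ and $T$, and $o(1)\to0$ as $m\to\infty$ with $\delta$ fixed.*

*Proof.* The system is at rest, with $M=1$, $D=c\Delta_N$ and $g(\theta)=f+\theta$. If $f=0$, the origin is hard when $|D|<1$, and there are no hard points when $|D|\ge1$. If $f=1$, there are no hard points near the origin. Theorems 1 and 2 give everything except (16).

By Lemma 6, the constant in (8) is independent of $N$. Run Algorithm 1 with $w=1$ and $J=1+T\Delta_N^2/2$. Since $\theta_\perp=\gamma=0$, inequality (12) gives
$$L_T(\theta)\le(1+C\delta)\big(\theta^2(1+J)+\sigma^2\log(1+T/J)\big)+C\delta.$$
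If $C\delta\le1$, the term containing $\theta^2$ is at most $T\Delta_N^2\theta^2+4\delta^2$. Also $\log(1+T/J)\le m+\log3$. Now (8) gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1]$ and rescale a fixed prior on $[-1,1]$ by $\min\{\varepsilon,\delta\}(e^m/T)^{1/2}$. Then
$$\nu\le\varepsilon^2,\qquad T\Delta_N^2\nu\le4,\qquad I\le C_{\varepsilon,\delta}Te^{-m}.$$
If $\bar L_T\le\sigma^2m$, the denominator inside the logarithm in (11) is at most $C_{\varepsilon,\delta}(1+m)Te^{-m}$, because $Te^{-m}\ge1$. So in every case
$$\bar L_T\ge\frac{\sigma^2}{1+C\varepsilon}\big(m-\log(1+m)-C_{\varepsilon,\delta}\big).$$
Apply (8), let $m\to\infty$, and then let $\varepsilon\to0$. ∎

In part (a) with $c=1$, increasing $N$ from $1$ to $2$ changes the minimax regret from bounded to order $\sqrt T$.

**Remark 3.** In part (c), each exploration step of the $\epsilon$-greedy policy of [1] draws $u$ uniformly from an interval of length at least $1$. It therefore contributes at least $1/3$ to the expected value of $|v-\theta|^2$. The exploration probability is of order $1/t$, so (8) shows that this policy has regret at least of order $\log T$ at $\theta=0$. The minimax regret for fixed $N$ is bounded.

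### 7.2. Nonlinear Dependence on the Parameter

We now add a higher-order term to the critical case $c=-1/\Delta_N$ of Theorem 3(a). The reward stays strictly concave and quadratic in $z$, and it is continuously differentiable in $\theta$.

**Theorem 4.** *Fix $N\ge1$ and $\kappa\in(0,2)$. In (15), take $f=0$ and $\varphi(\theta)=(\theta|\theta|^\kappa-\theta)/\Delta_N$. For every sufficiently small $\delta>0$,*
$$\mathfrak R_{N,T}\asymp T^{(2-\kappa)/4}.$$

*Proof.* By Lemma 6 the oracle converges to $v=\theta|\theta|^\kappa$. Call $\theta v_t-v_t^2/2$ the *gain* at time $t$. Telescoping as in Lemma 2 gives
$$R(\theta)=T\varrho(\theta)-\mathbb E_\theta\sum_{t<T}\big(\theta v_t-\tfrac12v_t^2\big)+O(1),\qquad\varrho(\theta)=|\theta|^{2+\kappa}\big(1-\tfrac12|\theta|^\kappa\big).\tag{17}$$

**Lower bound.** Take $\theta=\pm s$, $X=\sum v_t^2$ and $Y=\sum v_t$. The two mean rewards differ by at most $Cs|z_t|$. By (1) and (7), Lemma 3 applies with $s\asymp T^{-1/4}$. Hence
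$$R(s)+R(-s)\ge2T\varrho(s)-C\ge Ts^{2+\kappa}-C.$$

**Upper bound.** A *probe* of length $k$ applies $v=1$ for $k$ steps and averages $y_t=r_t-h(z_t,0)$. Given the past, this average is Gaussian with variance $\sigma^2/k$ and mean within $C|\theta|/k$ of $\theta$. Each probing step has gain at least $-3/2$.

To *commit* means to make a fresh probe of length $\lceil\sqrt T\rceil$ and then apply its result, clipped to $[-1,1]$, until the end. For large $T$, committing by time $T/4$ has conditional expected total gain at least $T\theta^2/4-C_1\sqrt T$, for a constant $C_1$. Put $s=(8C_1)^{1/2}T^{-1/4}$. That gain is then at least $T\theta^2/8$ whenever $|\theta|\ge s$.

Consider the levels $s_j=2^js\le\delta$ for $j\ge0$, and put $k_j=\lceil C_2(j+1)s_j^{-2}\rceil$. Choose $C_2$ so that a probe of length $k_j$ has bias at most $|\theta|/4$, and its noise exceeds $s_j/4$ in absolute value with probability at most $4^{-j-1}$. All the $k_j$ are $O(\sqrt T)$.

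The policy selects level $j$ with probability $64s_j^\kappa$. These probabilities sum to at most $1$ for small $\delta$. At level $j$ it probes for $k_j$ steps and commits if the result has absolute value at least $s_j/2$. In all other circumstances it applies $v=0$. The expected cost of the initial probe is at most
$$C\sum_j(j+1)s_j^{\kappa-2}\le Cs^{\kappa-2}\le CT^{(2-\kappa)/4}.$$

Suppose $|\theta|<s$. Then $T\varrho(\theta)\le CT^{(2-\kappa)/4}$. At level $j\ge3$ the probe's mean has absolute value below $s_j/4$, so the policy commits with probability at most $4^{-j-1}$. Including the first three levels, the expected loss from committing is at most
$$C\sqrt T\sum_js_j^\kappa4^{-j}\le CT^{(2-\kappa)/4}.$$

Suppose instead that $|\theta|\ge s$. Committing then has nonnegative expected gain at every level. At the level with $s_j\le|\theta|<2s_j$, the policy commits with probability at least $1/2$. This level alone contributes
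$$64s_j^\kappa\cdot\frac12\cdot\frac{T\theta^2}8\ge T|\theta|^{2+\kappa}\ge T\varrho(\theta).$$
In both cases (17) gives $R(\theta)\le CT^{(2-\kappa)/4}$. ∎

## 8. Conclusion

In the linear-quadratic class studied here, the exponent $1/2$ for $N$-step dynamic regret can be improved exactly when the oracle's nominal equilibrium is suboptimal or no hard points lie near the nominal parameter. In those cases the regret is at most logarithmic. The size of a bounded regret can be set by the prediction horizon, and intermediate exponents appear once the parameter enters nonlinearly. Active constraints, unknown dynamics and unknown $T$ are not covered by these results.

## References

[1] I. Dogan, Z.-J. M. Shen and A. Aswani, "Regret analysis of learning-based MPC with partially-unknown cost function," arXiv:2108.02307, 2021.

[2] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Operations Research*, vol. 60, 2012.

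[3] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[4] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[5] I. Ziemann and H. Sandberg, "On uninformative optimal policies in adaptive LQR with unknown B-matrix," *L4DC*, 2021.

[6] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[7] L. Vignola, M. Zeilinger and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[8] S. Shi, A. Tsiamis and B. De Schutter, "Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control," arXiv:2301.07876, 2023.

[9] Q. Feng, T. Ma and R. Zhu, "Satisficing regret minimization in bandits: Constant rate and light-tailed distribution," arXiv:2406.06802, 2024.

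[10] H. B. McMahan and J. Abernethy, "Minimax optimal algorithms for unconstrained linear optimization," *NeurIPS*, 2013.

[11] E. Takimoto and M. Warmuth, "The minimax strategy for Gaussian density estimation," *COLT*, 2000.

[12] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Annals of Statistics*, vol. 7, 1979.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[15] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[16] M. Diehl, R. Amrit and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[17] C. Jia, "Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control," arXiv:2609.33154, 2026.
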